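# A Short Proof of the Convergence of SABRINA

Claude

*Autonomous unpublished manuscript*

**Abstract** SABRINA is a subspace Majorization-Minimization (MM) method for a smooth, possibly non-convex function whose gradient is observed with noise. Chouzenoux and Fest proved that, almost surely, its objective values converge, its increments are square-summable, and its gradients vanish along a subsequence. We give a short, self-contained proof of this theorem that uses no martingale theory. A single scalar, the squared length of the search direction in the majorant metric, controls the step, the gradient and the effect of the noise. All three conclusions then follow from one telescoping sum. The argument tolerates a higher noise level, shows that the whole gradient sequence vanishes, and recovers the known rate for strongly convex functions.

**Keywords** Stochastic optimization, Majorization-Minimization, subspace methods, almost sure convergence, elementary proof.

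## 1 Introduction

This note concerns the unconstrained problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x), \tag{1}$$

where $F$ is smooth and coercive, and only noisy evaluations of $\nabla F$ are available.

Subspace MM methods [5] address (1) by minimizing, at each iteration, a quadratic upper bound of $F$ along a few directions. A stochastic version for penalized least squares was studied in [6]. Chouzenoux and Fest [4] then introduced SABRINA for general $F$. Their main result is an almost sure convergence theorem without convexity [4, Th. 1], which they complement with a rate under strong convexity [4, Th. 2].

The difficulty is that the search subspace contains the current noisy gradient. The resulting preconditioner is therefore correlated with the noise, which does not cancel in expectation. General results on stochastic gradient methods typically avoid this issue, by assuming that the direction is a descent direction on average [3] or that the preconditioner depends only on the past [10]. The proof in [4], which is the only one we know, handles it through matrix inequalities for the preconditioner and a sign study of a family of quadratic polynomials. It concludes with two martingale results [12, 13].

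We show that none of these tools is needed. The note provides:

- a proof of [4, Th. 1] based on the Cauchy-Schwarz inequality and monotone convergence, valid under a weaker noise condition;
- almost sure convergence to zero of the whole gradient sequence;
- the rate of [4, Th. 2], derived from the same descent inequality.

Section 2 recalls the algorithm. Section 3 lists the assumptions and proves two lemmas. Section 4 proves the convergence theorem (Section 4.2) and the rate (Section 4.3), and compares the argument with earlier work (Section 4.4). Section 5 concludes.

## 2 Background

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a symmetric positive definite matrix $A$, we set $\|x\|_A^2=\langle x,Ax\rangle$. The Loewner order is $\preceq$, the identity matrix is $I_N$, and the range of a matrix $D$ is $\operatorname{ran}D$. The minimal value of $F$ is $F^*$.

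### 2.2 The SABRINA scheme

The method is built on symmetric positive definite matrices $A(y)$ that define quadratic majorants of $F$:

$$(\forall x,y\in\mathbb R^N)\quad F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|x-y\|_{A(y)}^2. \tag{2}$$

It starts from a deterministic point $x_0$. At iteration $k$, it receives the noisy gradient $g_k=\nabla F(x_k)+e_k$ and selects a random matrix $D_k\in\mathbb R^{N\times M_k}$, which may depend on $e_k$. With $A_k=A(x_k)$ and a stepsize $\gamma_k$, the update is

$$x_{k+1}=x_k-\gamma_kd_k,\qquad d_k=D_k\big(D_k^\top A_kD_k\big)^{-1}D_k^\top g_k. \tag{3}$$

This is the scheme [4, Eqs. (10)-(11)].

## 3 Preliminary lemmas

### 3.1 Probabilistic framework

All random variables are defined on a probability space $(\Omega,\mathcal F,P)$. We let $\mathcal F_0$ be trivial and set $\mathcal F_k=\sigma(e_0,x_1,\dots,e_{k-1},x_k)$ for $k\ge1$. We abbreviate "almost surely" to a.s.

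### 3.2 Assumptions

**Assumption 1** *$F$ is coercive and differentiable, and $\nabla F$ is $\beta$-Lipschitz.*

**Assumption 2** *There are constants $0<\eta\le\nu$ such that $\eta I_N\preceq A_k\preceq\nu I_N$ a.s. for every $k$.*

**Assumption 3** *For every $k$, a.s., $D_k$ has full column rank and $g_k\in\operatorname{ran}D_k$.*

**Assumption 4** *There is a constant $C>0$ with $\theta:=C\sqrt{\nu/\eta}<1$ such that, for every $k$,*

$$\mathbb E[e_k\mid\mathcal F_k]=0\quad\text{and}\quad\mathbb E\big[\|e_k\|^2\mid\mathcal F_k\big]\le C^2\|\nabla F(x_k)\|^2\quad a.s.$$

**Assumption 5** *The stepsizes are deterministic and positive, with $\gamma_k\to0$ and $\sum_k\gamma_k=+\infty$.*

### 3.3 Discussion on the assumptions

These are the assumptions of [4], except that the bound on $C$ is weaker. The requirement in [4] is

$$C<C_{\max}=\tfrac12\Big(\sqrt{1+4\eta/\nu}-1\Big).$$

It is equivalent to $C^2+C<\eta/\nu$, whereas we ask only for $C^2<\eta/\nu$. For ill-conditioned majorants, the admissible noise level thus grows from about $\eta/\nu$ to $\sqrt{\eta/\nu}$.

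Assumption 1 makes $F^*$ finite. Assumptions 2 and 3 make $D_k^\top A_kD_k$ positive definite, so (3) is well defined.

### 3.4 Properties of the search direction

The whole analysis is expressed in terms of

$$q_k:=\|d_k\|_{A_k}^2.$$

**Lemma 1** *Under Assumptions 2 and 3, for every $k$, a.s.,*

$$\langle g_k,d_k\rangle=q_k,\qquad\eta\|d_k\|^2\le q_k,\qquad\|g_k\|^2\le\nu q_k. \tag{4}$$

*Proof* By (3), $D_k^\top A_kd_k=D_k^\top g_k$. Hence $\langle v,A_kd_k\rangle=\langle v,g_k\rangle$ for every $v\in\operatorname{ran}D_k$. Taking $v=d_k$ gives the first relation, and the second is Assumption 2. Taking $v=g_k$ and using the Cauchy-Schwarz inequality gives the third:

$$\|g_k\|^2=\langle g_k,A_kd_k\rangle\le\|g_k\|_{A_k}\|d_k\|_{A_k}\le\|g_k\|\sqrt{\nu q_k}.\qquad\square$$

On average, $q_k$ also controls the true gradient and the effect of the noise.

**Lemma 2** *Under Assumptions 1-4, for every $k$, the variables $F(x_k)$ and $q_k$ are integrable, and*

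$$\mathbb E\|\nabla F(x_k)\|^2\le\nu\,\mathbb Eq_k,\qquad\mathbb E|\langle e_k,d_k\rangle|\le\theta\,\mathbb Eq_k. \tag{5}$$

*Proof* Suppose that $x_k$ is square-integrable, as $x_0$ is. Then so are $\nabla F(x_k)$, $e_k$ and $g_k$, by Assumptions 1 and 4. So are $d_k$ and $x_{k+1}$, because (4) implies $\eta\|d_k\|\le\|g_k\|$. By induction, this holds for every $k$. Thus $q_k$ is integrable, and so is $F(x_k)$, since a function with Lipschitz gradient grows at most quadratically.

Since $\mathbb E[e_k\mid\mathcal F_k]=0$, we have $\mathbb E\langle\nabla F(x_k),e_k\rangle=0$. Therefore

$$\mathbb E\|\nabla F(x_k)\|^2\le\mathbb E\|g_k\|^2\le\nu\,\mathbb Eq_k.$$

The Cauchy-Schwarz inequality, Assumption 4 and (4) then give

$$\big(\mathbb E|\langle e_k,d_k\rangle|\big)^2\le\mathbb E\|e_k\|^2\;\mathbb E\|d_k\|^2\le\big(C^2\nu\,\mathbb Eq_k\big)\,\frac{\mathbb Eq_k}{\eta}=(\theta\,\mathbb Eq_k)^2.\qquad\square$$

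## 4 Asymptotic analysis

### 4.1 Descent inequality

Apply (2) with $y=x_k$ and $x=x_k-\gamma_kd_k$. Since $\langle\nabla F(x_k),d_k\rangle=q_k-\langle e_k,d_k\rangle$ by (4), we obtain

$$F(x_{k+1})\le F(x_k)-\gamma_k\Big(1-\frac{\gamma_k}2\Big)q_k+\gamma_k|\langle e_k,d_k\rangle|\quad a.s. \tag{6}$$

**Proposition 1** *Under Assumptions 1-5, for every $\delta\in(0,1-\theta)$ there is an integer $k_0$ such that*

$$(\forall k\ge k_0)\quad\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\delta\gamma_k\,\mathbb Eq_k. \tag{7}$$

*Proof* Choose $k_0$ so that $1-\gamma_k/2-\theta\ge\delta$ for all $k\ge k_0$. Take expectations in (6) and use (5). $\square$

### 4.2 General convergence theorem

By Section 3.3, the following statement contains [4, Th. 1].

**Theorem 1** *Under Assumptions 1-5, almost surely, $(F(x_k))_{k\in\mathbb N}$ converges to a finite limit,*

$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|^2<+\infty,\qquad\text{and}\qquad\liminf_{k\to+\infty}\|\nabla F(x_k)\|=0.$$

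*Proof* Summing (7) and using $F\ge F^*$ gives $\sum_k\gamma_k\mathbb Eq_k<+\infty$. By (5) and monotone convergence, the three series

$$\sum_k\gamma_k|\langle e_k,d_k\rangle|,\qquad\sum_k\gamma_kq_k,\qquad\sum_k\gamma_k\|\nabla F(x_k)\|^2 \tag{8}$$

have finite expectation, so they are a.s. finite. Fix an outcome for which they are finite and for which (4) and (6) hold for all $k$. Each series yields one conclusion.

First, (6) shows that, once $\gamma_k\le2$, the sequence

$$F(x_k)+\sum_{j\ge k}\gamma_j|\langle e_j,d_j\rangle|$$

is nonincreasing. It is bounded below by $F^*$, so it has a finite limit. The tail sum tends to $0$, so $F(x_k)$ has the same limit.

Second, $\|x_{k+1}-x_k\|^2\le\gamma_k^2q_k/\eta$ by (4). This is summable because $(\gamma_k)$ is bounded.

Third, since $\sum_k\gamma_k=+\infty$, the last series in (8) can be finite only if $\liminf_k\|\nabla F(x_k)\|=0$. $\square$

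This completes the proof of the main theorem. The same series also turn the lower limit into a limit.

**Corollary 1** *Under Assumptions 1-5, $\nabla F(x_k)\to0$ a.s. In particular, a.s., every accumulation point of $(x_k)_{k\in\mathbb N}$ is a stationary point of $F$.*

*Proof* Fix an outcome as above and set $G_k=\|\nabla F(x_k)\|$. Assumption 1 gives $G_{k+1}\le G_k+\beta\gamma_k\|d_k\|$, so

$$G_{k+1}^2\le G_k^2+b_k,\qquad b_k:=\beta\gamma_k\big(G_k^2+\|d_k\|^2\big)+\beta^2\gamma_k^2\|d_k\|^2.$$

By (4) and (8), $\sum_kb_k<+\infty$. The sequence $G_k^2+\sum_{j\ge k}b_j$ is nonnegative and nonincreasing, so $G_k^2$ converges. Its limit is $0$ by Theorem 1. The last claim follows from the continuity of $\nabla F$. $\square$

**Remark 1** The condition $\gamma_k\to0$ serves only to make the stepsizes eventually small. The proofs of Theorem 1 and Corollary 1 remain valid if it is replaced by $\limsup_k\gamma_k<2(1-\theta)$, with $\delta$ chosen small enough in (7). This covers small constant stepsizes, and the undamped choice $\gamma_k\equiv1$ when $\theta<1/2$.

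### 4.3 Convergence rate

**Theorem 2** *Let Assumptions 1-5 hold and let $F$ be $\alpha$-strongly convex, with $\alpha>0$. For every $\delta\in(0,1-\theta)$, there is a sequence $(r_k)$ such that, for all large $k$,*

$$\mathbb E[F(x_{k+1})-F^*]\le\exp(r_k),\qquad\text{with}\quad r_k\underset{k\to+\infty}{\sim}-\frac{2\alpha\delta}{\nu}\sum_{i=0}^k\gamma_i. \tag{9}$$

*Proof* Strong convexity gives $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\alpha2\|y-x\|^2$. Minimizing both sides in $y$ yields $\|\nabla F(x)\|^2\ge2\alpha(F(x)-F^*)$.

Set $a_k=\mathbb E[F(x_k)-F^*]\ge0$. Then $\mathbb Eq_k\ge2\alpha a_k/\nu$ by (5), and (7) gives

$$(\forall k\ge k_0)\quad a_{k+1}\le\Big(1-\frac{2\alpha\delta}{\nu}\gamma_k\Big)a_k\le\exp\Big(-\frac{2\alpha\delta}{\nu}\gamma_k\Big)a_k.$$

Take $r_k=\ln(1+a_{k_0})-\frac{2\alpha\delta}{\nu}\sum_{i=k_0}^k\gamma_i$. The equivalence in (9) holds because $\sum_i\gamma_i$ diverges. $\square$

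The statement of [4, Th. 2] is (9) with $\delta=\nu|P_{\rho_0}(C)|$, where

$$P_\rho(C)=\Big(1+\frac{\nu\rho}{2\eta}\Big)\frac{C^2}\eta+\frac C\eta+\frac{\nu\rho}{2\eta^2}-\frac1\nu$$

and $\rho_0>0$ satisfies $P_{\rho_0}(C)<0$. This value of $\delta$ is admissible in Theorem 2, since

$$0<-\nu P_{\rho_0}(C)<1-C\nu/\eta\le1-\theta.$$

Theorem 2 therefore contains that result, and it allows strictly larger values of $\delta$.

### 4.4 Link to existing works

In [4], Theorem 1 is reached through three lemmas and two propositions, spanning equations (17) to (83). The table shows what replaces each part here.

| Step | In [4] | Here |
|---|---|---|
| Search direction | Loewner bounds on matrix inverses, and study of a projector and its kernel | Normal equation tested against $d_k$ and $g_k$ |
| Noise | Four conditional moment terms, each bounded by the true gradient | One term, bounded by $\theta\,\mathbb Eq_k$ |
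| Sign of the decrease | Discriminant and limiting root of $P_\rho$ | $\theta<1$ |
| Convergence of $F(x_k)$ | Robbins-Siegmund theorem [13] | A monotone real sequence |
| Summability of increments | Conditional summability theorem [12, Ch. 1, Th. 21] | The pathwise bound (4) |

Three ingredients are shared with [4]: the splitting $\nabla F(x_k)=g_k-e_k$, the integrability induction, and the last inequality in (4), which is [4, Eq. (57)] with a shorter proof. The simplification comes from the direction of the comparisons. In [4], every term is converted into a multiple of $\|\nabla F(x_k)\|^2$. Here $q_k$ is kept, and the other terms are bounded by it.

Measuring progress by the computed step is a familiar idea. The closest instance we know is due to Ghadimi, Lan and Zhang [8, Lemma 1 and proof of Th. 2], who derive an analogue of (6) for stochastic projected gradient steps. They handle the noise by comparison with the noise-free step, which depends only on the past. That device does not apply directly when the subspace depends on the noise, and (5) takes its place. Directions correlated with the stochastic gradient are treated in [9] through a covariance condition. The trade-off between relative gradient errors and conditioning is discussed, for deterministic errors, in [1, Sec. 3.5].

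The remaining devices are classical. Telescoping in expectation and the recursion in Theorem 2 can be found in [3, Sec. 4]. Deducing almost sure convergence from summability under relative noise is also standard; see [14, Sec. 3.3] for a recent example. The convergence of a real sequence that is bounded below and has summable upward increments is a case of [2, Lemma 1]. Applying this fact to squared gradient norms, as in Corollary 1, follows the idea of [3, Cor. 4.12], where it is done in expectation under additional smoothness. It avoids the excursion arguments of [2, 11], which were designed for noise that need not vanish with the gradient.

## 5 Conclusion

The convergence theorem for SABRINA follows from the three relations (4), one Cauchy-Schwarz bound on the noise, and a telescoping sum. The same steps enlarge the admissible noise level, show that every accumulation point is stationary, and give the strongly convex rate. Like [4], we do not address convergence of the iterates themselves for non-convex $F$. That question is studied for stochastic descent schemes in [7], under a Kurdyka-Łojasiewicz condition.

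## References

1. A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.
2. D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.
3. L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.
4. E. Chouzenoux and J.-B. Fest. SABRINA: A stochastic subspace majorization-minimization algorithm. *Journal of Optimization Theory and Applications*, 195:919–952, 2022. Statement and equation numbers refer to the authors' manuscript.
5. E. Chouzenoux, J. Idier, and S. Moussaoui. A majorize-minimize strategy for subspace optimization applied to image restoration. *IEEE Transactions on Image Processing*, 20(6):1517–1528, 2011.
6. E. Chouzenoux and J.-C. Pesquet. A stochastic majorize-minimize subspace algorithm for online penalized least squares estimation. *IEEE Transactions on Signal Processing*, 65(18):4770–4783, 2017.
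7. J.-B. Fest, A. Repetti, and E. Chouzenoux. A stochastic use of the Kurdyka-Łojasiewicz property: Investigation of optimization algorithms behaviours in a non-convex differentiable framework. arXiv:2302.06447, 2023.
8. S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016. arXiv:1308.6594.
9. M. Lapucci and D. Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. arXiv:2408.03199, 2024.
10. R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.
11. X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.
12. P.-A. Meyer. *Martingales and Stochastic Integrals I*. Lecture Notes in Mathematics 284, Springer, 1972.
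13. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.
14. J. Zhang, Q. Shi, and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.
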